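# Gaussian Approximation of Poisson Intensity Estimators Without the Hungarian Construction

Claude

*Autonomous unpublished manuscript*

Cowling, Hall, and Phillips justified bootstrap confidence bands for a Poisson intensity through two Gaussian approximations, the second more accurate than the first. A short proof of both is given, with the stated moment bounds, for the estimator and for all three resampling methods. The assumptions are a positive Lipschitz intensity shape, a symmetric and compactly supported kernel with Lipschitz derivative, and a bandwidth between $l^{-1/4}$ and $l^{-\xi}$, where $l$ is the scale of the intensity. The first approximation follows from an explicit time change of Brownian motion, and the second from averaging that time change over one bandwidth. The results hold at one kernel half-width or more from the boundary. For smoothed resampling this margin must be doubled unless the estimator is edge corrected, and an example shows that the published statement fails if neither precaution is taken.

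KEY WORDS: Bootstrap; Confidence band; Kernel estimation; Skorokhod embedding; Strong approximation; Time change.

## 1. INTRODUCTION

Kernel estimators of a point process intensity were studied by Diggle (1985) and Diggle and Marron (1988). Cowling, Hall, and Phillips (1996), henceforth CHP, supplied them with bootstrap confidence bands. The main result of CHP, Theorem 4.1, says that the estimator and its resampled versions are uniformly close to Gaussian processes with a common distribution. Their Theorem 4.2 refines the approximation. Here we prove both.

CHP left their proofs to a longer manuscript, which we have not seen. The standard route to results of this accuracy is the Hungarian construction of Komlós, Major, and Tusnády (1975), and our comparison is with that route. The construction has been reworked by Bretagnolle and Massart (1989), Chatterjee (2012), and Krishnapur (2020), among others. Each version needs a sharp univariate coupling with a normal variable, followed by a recursion over dyadic scales. Laha and Austern (2026) gave recent results on the univariate step, and Csörgő, Horváth, and Kokoszka (2000) obtained the Hungarian rate for the bootstrap. Couplings of Yurinskii type (Cattaneo, Masini, and Underwood 2026) apply more widely, at slower rates.

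Our argument needs neither the univariate coupling nor the recursion. An exponential variable is half the squared length of a planar Brownian increment, so a centered Poisson process is essentially a Wiener process read on an inaccurate clock. Each resampling method merely alters the clock. One estimate therefore covers the data and all three methods, and gives the main theorem. For the refinement we replace the clock by its moving average, which follows the original closely but runs at nearly constant speed.

Several ingredients are classical. Skorokhod embedding by a stochastic integral is due to Bass (1983). Bickel and Rosenblatt (1973) treated density estimators by integrating by parts against an approximation of Skorokhod accuracy (Brillinger 1969), and theirs is the closest precedent for our proof of the main theorem. Eldan, Mikulincer, and Zhai (2020) obtained normal approximations by comparing two integrals against one Brownian motion, as we do in the refinement. We know of no earlier use of the averaged clock.

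Section 2 describes the estimators and the treatment of edges. Section 3 states the theorems, including the one boundary case in which the published wording needs amendment. Section 4 contains the proofs.

## 2. METHODOLOGY

### 2.1 Summary

The model and our notation for error bounds appear in Section 2.2, and the resampling methods in Section 2.3. Section 2.4 specifies which modifications near the boundary are allowed.

### 2.2 Estimate of Intensity

Let $\mathcal X=\{X_1,\dots,X_N\}$ be a Poisson process on $(0,1)$ with intensity $\lambda=l\mu$, where $\mu$ is fixed and $l\to\infty$. Put
$$
M(u)=\int_0^u\mu,\qquad \Lambda=lM,\qquad N(u)=\#\{i:X_i\le u\}.
$$
The estimator and its integral are
$$
\hat\lambda(x)=h^{-1}\sum_iK\{(x-X_i)/h\},\qquad \hat\Lambda(u)=\int_0^u\hat\lambda. \tag{1}
$$
We assume the following conditions throughout.

**(A)** The kernel $K$ is a symmetric probability density, supported in $(-c,c)$, with Lipschitz derivative. The function $\mu$ is positive and Lipschitz on $[0,1]$. For some $\xi>0$, $l^{-1/4}\le h\le l^{-\xi}$.

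Call an event *overwhelming* if its complement has probability $O(l^{-r})$ for every $r$. Write $Y\prec a$, or $Y=O_\prec(a)$, if $\{|Y|\le l^\beta a\}$ is overwhelming for every $\beta>0$. A bound holds *uniformly* if that event covers all values of the parameters at once. This notation is borrowed from Erdős, Knowles, and Yau (2013).

### 2.3 Methods for Bootstrapping

Conditional on $\mathcal X$, a resample is generated in one of three ways.

*Method 1.* Generate a Poisson process on $(0,1)$ with intensity $\hat\lambda$.

*Method 2.* Make a Poisson number of draws, with mean $\hat\Lambda(1)$, from $\mathcal X$ with replacement.

*Method 3.* Make exactly $N$ draws from $\mathcal X$ with replacement.

Let $\hat\lambda^*$ and $N^*(u)$ be the estimator and counting function of the resample. Write $E'$ for expectation given $\mathcal X$.

### 2.4 Corrections for Edge Effects

CHP allow (1) to be modified near the endpoints. We permit any modification on the two strips outside $J=[ch,1-ch]$ that keeps $\hat\lambda$ between $0$ and a constant multiple of $N/h$ and satisfies

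**(E1)** $\hat\lambda\prec l$ uniformly on the strips.

We call the estimator *edge corrected* if, in addition,

**(E2)** $\hat\lambda-\lambda\prec lh$ uniformly on the strips.

Section 4.5 shows that the unmodified estimator satisfies (E1), and that the reflected and rescaled estimators of Diggle and Marron satisfy both conditions. We do not check these conditions for the pseudodata correction used in the numerical work of CHP.

## 3. THEORY

Let $\varepsilon\in[ch,\tfrac12)$, possibly depending on $l$, and put $\|R\|_\varepsilon=\sup_{\varepsilon\le x\le1-\varepsilon}|R(x)|$. As is usual for strong approximations, the data and resample are realized on a suitable probability space. We begin with the main theorem.

**Theorem 3.1.** Assume (A) and (E1). For the resample under method 1, assume also that either (E2) holds or $\varepsilon\ge2ch$. Then
$$
\hat\lambda-E\hat\lambda=(l/h)^{1/2}(\mu^{1/2}U+R_1),\qquad
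\hat\lambda^*-E'\hat\lambda^*=(l/h)^{1/2}(\mu^{1/2}U^*+R_1^*),
$$
where $U$, and $U^*$ given $\mathcal X$, are centered stationary Gaussian processes on $(0,1)$ with covariance
$$
\gamma(x_1-x_2)=\int K(y)K\{y+(x_1-x_2)/h\}\,dy .
$$
For every $\eta<\xi/2$ and $k\ge1$,
$$
E(\|R_1\|_\varepsilon^k+\|R_1^*\|_\varepsilon^k)=O(l^{-k\eta}).
$$

This is Theorem 4.1 of CHP with an explicit exponent. Their assumptions imply (A), and we need neither a Lipschitz $K''$ nor a Hölder continuous $\mu'$.

The proviso for method 1 excludes no fixed $\varepsilon>0$. It concerns only the range $ch\le\varepsilon<2ch$ for an estimator without edge correction. There the assertion can be false, as Section 4.5 shows.

For a bounded function $G$, define
$$
\mathcal KG(x)=\int G(x-hy)K'(y)\,dy .
$$

**Theorem 3.2.** Under the conditions of Theorem 3.1, we have on $[\varepsilon,1-\varepsilon]$
$$
\begin{aligned}
\hat\lambda-E\hat\lambda&=h^{-1}l^{1/2}\,\mathcal K(W\circ M)+(l/h)^{1/2}R_2,\\
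\hat\lambda^*-E'\hat\lambda^*&=h^{-1}l^{1/2}\,\mathcal K(W^*\circ M)+(l/h)^{1/2}R_2^*,
\end{aligned} \tag{2}
$$
where $W$, and $W^*$ given $\mathcal X$, are standard Wiener processes. For every $k\ge1$ and $\beta>0$,
$$
E\{\|R_2\|_\varepsilon^k+(h^2l)^{-k/2}\|R_2^*\|_\varepsilon^k\}=O\{(hl)^{-k/2}l^\beta\}.
$$

This contains Theorem 4.2 of CHP, subject to the same proviso. Their bound has an additional factor $(\log l)^k$ and is asserted only for some $\beta$.

## 4. PROOFS

### 4.1 Preliminaries

Besides Itô calculus, we use three textbook facts. The third is needed only for Theorem 3.2.

**(F1)** A sum of $n$ independent copies of a centered variable with all moments finite has $L^k$ norm $O(n^{1/2})$ for each $k$.

**(F2)** A continuous local martingale $m$ with $m(0)=0$ and $\langle m\rangle(\infty)=\infty$ can be written as $m=V(\langle m\rangle)$. Here $V$ is a Wiener process in a filtration for which each $\langle m\rangle(s)$ is a stopping time. This is the Dambis–Dubins–Schwarz theorem (Karatzas and Shreve 1991, sec. 3.4).

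**(F3)** A continuous local martingale $m$ with $m(0)=0$ satisfies $P\{\sup|m|\ge y,\ \langle m\rangle(\infty)\le v\}\le2e^{-y^2/(2v)}$ for $y,v>0$ (Revuz and Yor 1999, chap. IV).

It suffices to bound the remainders in the sense of $\prec$. Indeed, each will be dominated by a fixed power of $l$ times the sum of $1$, $N$, $N^*(1)$, and suprema of Wiener processes on fixed intervals. Its $L^k$ norms are therefore $O(l^p)$ for a fixed $p$. Applying the Cauchy–Schwarz inequality on the exceptional event turns $\|R\|_\varepsilon\prec a$, with $a\ge l^{-1}$, into $E\|R\|_\varepsilon^k=O(a^kl^\beta)$ for all $k$ and $\beta>0$.

Put $K_x(u)=K\{(x-u)/h\}$. For $x\in J$, integration by parts gives $\int K_x\,dG=\mathcal KG(x)$. Thus (2) amounts to the definition
$$
R_2=(lh)^{-1/2}\,\mathcal K\{N(\cdot)-\Lambda-l^{1/2}W\circ M\}, \tag{3}
$$
and likewise for $R_2^*$, with $N^*-E'N^*$ and $W^*$. The operator $\mathcal K$ annihilates constants, and $\mathcal KG(x)$ is at most a constant times the supremum of $|G|$ on $[x-ch,x+ch]$ in absolute value.

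### 4.2 The Embedding

**Lemma 4.1.** There exist a unit-rate Poisson process $\Pi$ with points $S_1<S_2<\cdots$, a Wiener process $V$, and stopping times $\tau_1<\tau_2<\cdots$ such that $V(\tau_i)=i-S_i$. Put $S_0=\tau_0=0$. For each fixed $b$, uniformly in $0\le i,j,s,t\le bl$,
$$
|S_i-S_j-(i-j)|+|\tau_i-\tau_j-(i-j)|\prec|i-j|^{1/2}, \tag{4}
$$
$$
\Pi(t)-t-V(s)\prec l^{1/4}+|s-t|^{1/2}. \tag{5}
$$

*Proof.* Let $Z$ be planar Brownian motion, and put $Y(s)=Z(s)-Z(\lfloor s\rfloor)$. The variables $e_i=\frac12|Z(i)-Z(i-1)|^2$ are independent standard exponentials. Take $S_i=e_1+\dots+e_i$.

By Itô's formula, $e_i=1+\int_{i-1}^iY\cdot dZ$. Hence the martingale $m(s)=-\int_0^sY\cdot dZ$ satisfies $m(i)=i-S_i$. The increments $\int_{i-1}^i|Y|^2\,ds$ of $\tau_i=\langle m\rangle(i)$ are independent and identically distributed, with mean $\int_0^12s\,ds=1$ and all moments finite. Now (F2) supplies $V$.

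Markov's inequality, (F1), and a union bound give (4). Applied to the increments of $V$ between integers and to its oscillations on unit intervals, the same argument gives
$$
V(s)-V(t)\prec(1+|s-t|)^{1/2}
$$
uniformly on any range of length $O(l)$ starting at $0$.

Finally, let $i=\Pi(t)$. By (4), $i\le2bl$ on an overwhelming event, $0\le t-S_i\le e_{i+1}\prec1$, and $\tau_i-t\prec l^{1/2}$. Since $\Pi(t)-t=V(\tau_i)-(t-S_i)$, the bound on the increments of $V$ yields (5). ∎

### 4.3 Proof of Theorem 3.1

*Step 1: A general clock.* Let $A\ge0$ be a random function on a subinterval of $[0,1]$. Let $\theta>0$ be a random variable independent of $V$, and suppose that
$$
\theta-1\prec h,\qquad A-\theta\Lambda\prec lh^2\quad\text{uniformly}. \tag{6}
$$
Define the Wiener process $W(t)=(\theta l)^{-1/2}V(\theta lt)$. We claim that, uniformly,
$$
\Pi\circ A-A-l^{1/2}W\circ M\prec l^{1/2}h. \tag{7}
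$$
Since (5) is uniform, we may substitute $t=A$ and $s=\theta\Lambda$, even if $A$ depends on $\Pi$. The resulting bound is of order $l^{1/2}h$, because $h\ge l^{-1/4}$. Also
$$
V(\theta\Lambda)-l^{1/2}W\circ M=(\theta^{1/2}-1)\,l^{1/2}W\circ M\prec l^{1/2}h .
$$
This proves (7).

*Step 2: The data.* Realize the data as $N(\cdot)=\Pi\circ\Lambda$. With $A=\Lambda$ and $\theta=1$, (3) and (7) give $\|R_2\|_\varepsilon\prec h^{1/2}$.

We record three estimates for use with the resamples. Taking $s=0$ in (5) gives, uniformly,
$$
N(u)-\Lambda(u)\prec l^{1/2}\le lh^2. \tag{8}
$$
Let $F=\Lambda/\Lambda(1)$ and $\hat F=N(\cdot)/N$, with $\hat F=F$ if $N=0$. Then $\Lambda(1)(\hat F-F)=\{\Lambda(1)-N\}\hat F+N(\cdot)-\Lambda$, so uniformly
$$
\hat F-F\prec l^{-1/2}. \tag{9}
$$
On $J$, the function $\int N(u-hy)K(y)\,dy$ is an antiderivative of $\hat\lambda$. Since $K$ is symmetric and $\mu$ is Lipschitz, $\int\Lambda(u-hy)K(y)\,dy=\Lambda(u)+O(lh^2)$. Hence (8) gives
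$$
\int_{ch}^u(\hat\lambda-\lambda)\prec lh^2\quad\text{uniformly in }u\in J. \tag{10}
$$
Adding the contributions of the strips, we see that $\hat\Lambda(1)-\Lambda(1)\prec lh$ under (E1). Under (E2), $\hat\Lambda-\Lambda\prec lh^2$ uniformly on $[0,1]$.

*Step 3: The resamples.* Take an independent copy $(\Pi^*,V^*)$ of $(\Pi,V)$. In each case $\theta$ will be a function of $\mathcal X$, so the process $W^*$ of Step 1 is Wiener given $\mathcal X$. We show that $\|R_2^*\|_\varepsilon\prec h^{1/2}$ by exhibiting a clock that satisfies (6).

*Method 1.* Take $\theta=1$. Under (E2), take $A=\hat\Lambda$ and $N^*=\Pi^*\circ A$. Then $E'N^*=A$, and (7) applies.

Without (E2), put $A(u)=\Lambda(ch)+\int_{ch}^u\hat\lambda$ on $J$, so that (6) holds by (10). Generate the increments of $N^*$ on $J$ as those of $\Pi^*\circ A$, and the points outside $J$ independently given $\mathcal X$. On $J$, the functions $N^*-E'N^*$ and $\Pi^*\circ A-A$ differ by a term not depending on $u$, which $\mathcal K$ removes. For $\varepsilon\ge2ch$, only values on $J$ enter $\|R_2^*\|_\varepsilon$, so (7) again suffices.

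*Method 2.* Given $\mathcal X$, the resample is a Poisson process with mean function $A=\hat\Lambda(1)\hat F$. We may therefore take $N^*=\Pi^*\circ A$. Put $\theta=\hat\Lambda(1)/\Lambda(1)$, or $\theta=1$ if that ratio vanishes. Then $\theta-1\prec h$. On an overwhelming event $A-\theta\Lambda=\hat\Lambda(1)(\hat F-F)$, which is $O_\prec(l^{1/2})$ by (9). So (6) holds.

*Method 3.* Let $S$ be the $(N+1)$th point of $\Pi^*$. Given $\mathcal X$, the preceding $N$ points divided by $S$ form an ordered uniform sample. Applying the quantile function of $\hat F$ to them produces the resample. With $A=S\hat F$ we have $|N^*-\Pi^*\circ A|\le1$ and $E'N^*=N\hat F$, whence
$$
N^*-E'N^*=(\Pi^*\circ A-A)+(S-N)\hat F+O(1).
$$
By (4) and (8), $S-N\prec l^{1/2}$. Together with (8) and (9), this gives (6) with $\theta=1$. Moreover, $\mathcal KF=O(h)$, so $\mathcal K\hat F\prec h$ by (9). The middle term thus contributes $O_\prec(l^{1/2}h)$ after $\mathcal K$ is applied, as does the error in (7).

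*Step 4: Stationarity.* The process $B(u)=\int_0^u\mu^{-1/2}\,d(W\circ M)$ is Brownian motion on $[0,1]$. Extend it to the real line with independent increments, and put
$$
U(x)=h^{-1/2}\int K_x\,dB .
$$
This process is centered, stationary, and Gaussian, with covariance $\gamma$. For $x\in J$, let $d_x(u)=K_x(u)\{\mu(u)^{1/2}-\mu(x)^{1/2}\}$. Then
$$
\mathcal K(W\circ M)(x)-\{h\mu(x)\}^{1/2}U(x)=\int d_x\,dB=-\int_0^1B\,d_x'\,du .
$$
The function $d_x$ has Lipschitz constant $O(1)$ and support of length at most $2ch$. The right side is therefore $O(h\sup_{[0,1]}|B|)$, uniformly in $x$. Hence $R_1-R_2\prec h^{1/2}$ uniformly.

The same construction applied to $W^*$ gives $U^*$. Thus $\|R_1\|_\varepsilon+\|R_1^*\|_\varepsilon\prec h^{1/2}\le l^{-\xi/2}$, and the theorem follows from Section 4.1. ∎

### 4.4 Proof of Theorem 3.2

Step 3 above gives $\|R_2^*\|_\varepsilon\prec h^{1/2}$, which is the required bound for the resample. It remains to improve the choice of $W$. By (3), we need a Wiener process $\tilde V$ such that
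$$
Q(x)\equiv\mathcal K\{N(\cdot)-\Lambda-\tilde V\circ\Lambda\}(x)\prec1\quad\text{uniformly in }x\in J. \tag{11}
$$
We may then take $W(t)=l^{-1/2}\tilde V(lt)$.

Put $H=lh$. Define $g_x=K_x\circ\Lambda^{-1}$ on $[0,\Lambda(1)]$, and $g_x=0$ elsewhere. This function is bounded, has Lipschitz constant $O(H^{-1})$, and is supported in an interval of length $O(H)$ inside $(0,\Lambda(1))$. In this notation,
$$
Q(x)=\sum_{i\ge1}g_x(S_i)-\int g_x(t)\,dt-\int g_x\,d\tilde V .
$$

*Step 1: The estimator as a stochastic integral.* Put $\sigma(s)=S_{i-1}$ for $\tau_{i-1}<s\le\tau_i$, and $\sigma(s)=s$ for $s\le0$. This process is nondecreasing and predictable. Since $V(\tau_i)-V(\tau_{i-1})=1-e_i$ and $g_x(0)=0$,
$$
\int_0^\infty g_x(\sigma)\,dV=\sum_{i\ge1}g_x(S_i)-\sum_{i\ge1}g_x(S_{i-1})e_i .
$$
The last sum is a Riemann sum for $\int g_x$. Its error is at most the total variation of $g_x$ times the largest $e_i$ with $S_{i-1}<\Lambda(1)$. By (4), this is $O_\prec(1)$.

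*Step 2: The averaged clock.* For $s\ge0$, define
$$
\rho(s)=\frac H2+\frac1H\int_{s-H}^s\sigma(r)\,dr,\qquad\text{so that}\qquad
\rho'(s)=\frac{\sigma(s)-\sigma(s-H)}H\ge0 .
$$
The process $\rho'$ is predictable, $\rho(0)=0$, and $\rho(\infty)=\infty$. By (F2), there is a Wiener process $\tilde V$ with
$$
\int_0^s(\rho')^{1/2}\,dV=\tilde V\{\rho(s)\}.
$$
Integrating by parts and substituting $t=\rho(s)$ gives $\int_0^\infty g_x(\rho)(\rho')^{1/2}\,dV=\int g_x\,d\tilde V$. Consequently
$$
Q(x)=\int_0^\infty f_x\,dV+O_\prec(1),\qquad f_x=g_x(\sigma)-g_x(\rho)(\rho')^{1/2}. \tag{12}
$$

*Step 3: Size of the integrand.* Let $T=3\Lambda(1)$. We first show that
$$
\sigma(s)-\sigma(r)-(s-r)\prec H^{1/2} \tag{13}
$$
uniformly in $0<s\le T$ and $s-H\le r\le s$. We may assume $r>0$, since $\sigma(r)-r$ vanishes for $r\le0$ and tends to $0$ as $r\downarrow0$.

Suppose that $\tau_j<r\le\tau_{j+1}$ and $\tau_i<s\le\tau_{i+1}$. By (4), on an overwhelming event $i\le2T$, and every run of at least $2H$ gaps $\tau_{n+1}-\tau_n$ in this range has total length exceeding $H$. Hence $i-j\le3H$. The left side of (13) equals $(S_i-S_j)-(\tau_i-\tau_j)+O_\prec(1)$, so (13) follows from (4).

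Averaging (13) over $r$, and separately taking $r=s-H$, we obtain
$$
\sigma-\rho\prec H^{1/2},\qquad\rho'-1\prec H^{-1/2}
$$
uniformly on $(0,T]$. Therefore $f_x\prec H^{-1/2}$, uniformly in $x\in J$ and on $(0,T]$.

Since $H\ge l^{3/4}$, on an overwhelming event we have $\rho'\ge\frac12$ and $|\sigma-\rho|\le H$ throughout $(0,T]$. On this event both clocks exceed $\Lambda(1)$ at time $T$, for large $l$, so $f_x$ vanishes after $T$. Before $T$, it vanishes unless $\rho$ is within $H$ of the support of $g_x$. That happens on a set of times of measure $O(H)$. Thus
$$
\int_0^\infty f_x^2\,ds\prec H\cdot H^{-1}=1\quad\text{uniformly in }x\in J .
$$

*Step 4: The supremum.* Apply (F3) to (12) with $y=v=l^\beta$. A union bound gives $Q\prec1$ uniformly on a grid of $O(l)$ points in $J$ with mesh at most $1/l$.

Finally, $Q(x)=h^{-1}\int_0^1G(u)K'\{(x-u)/h\}\,du$, where $G=N(\cdot)-\Lambda-\tilde V\circ\Lambda\prec l^{1/2}$ uniformly. Since $K'$ is Lipschitz, $Q$ has Lipschitz constant $O_\prec(h^{-2}l^{1/2})=O_\prec(l)$. The bound on the grid therefore extends to $J$, proving (11). ∎

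### 4.5 Edge Effects

We first verify the claims of Section 2.4. Reflection adds to (1) the mirror images of the data in $0$ and $1$. Rescaling divides (1) by $h^{-1}\int_0^1K_x$, which is at least $\frac12$ for small $h$.

These two estimators and the unmodified one all have the form $\hat\lambda(x)=h^{-1}\int k_x\,dN$. In each case $k_x\ge0$ has bounded supremum and total variation, and vanishes at distances greater than $ch$ from $x$. Integration by parts and (8) give $\hat\lambda-E\hat\lambda\prec h^{-1}l^{1/2}\le lh$ uniformly. Since $\int_0^1k_x\le h$, we have $E\hat\lambda=O(l)$, and (E1) follows. For the two corrected estimators $\int_0^1k_x=h$, so $E\hat\lambda=\lambda+O(lh)$, which gives (E2).

Next we show that the proviso for method 1 cannot be omitted. Take $\mu\equiv1$ and $c=\frac32$, and let $K$ be smooth and positive exactly on $(-1,1)$. Use the unmodified estimator, and write $\Psi$ for the distribution function of $K$. Near $0$ we have $E\hat\lambda(u)=l\Psi(u/h)$. So at $x=ch$,
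$$
(h/l)\,E\{\hat\lambda^*(x)-E'\hat\lambda^*(x)\}^2=\int K(y)^2\,\Psi(\tfrac32-y)\,dy<\int K^2 .
$$
The integral in the middle does not depend on $l$, whereas $EU^*(x)^2=\int K^2$. Hence $R_1^*(ch)$ cannot tend to zero in mean square under any coupling.

## 5. CONCLUSIONS

Under (A), and with the stated care at the boundary, the main theorem of CHP rests on one embedding and one estimate for a perturbed clock. The three resampling methods differ only in the choice of that clock.

The sharper theorem also needs no Hungarian construction. Skorokhod embedding is limited to accuracy about $l^{1/4}$ for the counting process itself (Kiefer 1969), and we make no claim to improve on that. For a kernel estimator, however, the error is a stochastic integral. Averaging the clock makes its integrand of order $H^{-1/2}$ over a time of order $H$, leaving an error of order one, up to arbitrarily small powers of $l$.
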